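# Data-Conformity Certificates: Sharp Conservatism and a Convex Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much is lost when the S-procedure is used to design quadratic stochastic control barrier certificates from repeated experiments. In a recent framework, an unknown polynomial system with $n$ states is run $N$ times over a horizon $T$. Each time step yields a quadratic matrix inequality on the model, and scalar multipliers merge these into one sufficient condition. We measure the loss by the factor by which the noise bound must be inflated before every certificate valid for all conforming models passes that condition. We assume a compact state set and persistently exciting data that admit a conforming model. The worst-case factor is then $(1+o(1))\,n(1-T^{-2/n})$ as $n,T\to\infty$, and the upper bound holds for every dictionary. An integrator with Gaussian noise attains this value asymptotically, even when the controller and the barrier are optimized. We then let the multipliers depend on an auxiliary direction. The condition remains convex, loses a factor of at most $9$, and becomes lossless as $N\to\infty$ for zero-mean noise with finite covariance. Finally, exact verification is shown to be coNP-hard already for two matrix inequalities.

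## I. Introduction

Noisy data never single out one model of a plant, so a direct data-driven design has to work for all models that conform to the measurements. This requirement is usually replaced by a matrix inequality that a solver can handle. When the solver reports infeasibility, the data may be too poor, or the replacement may have discarded a good controller. The first case calls for more experiments, and the second for a better condition.

This ambiguity arises in the stochastic framework of Lavaei [1]. There, one experiment is repeated $N$ times, and the residuals are averaged over the realizations at each of $T$ time steps. The resulting $T$ *data-conformity* (DC) constraints are merged by state-dependent scalar multipliers. This paper asks how far the merged condition is from necessary, and what the repetition contributes to the answer.

**Data-Driven Literature.** Trajectory-based design through matrix inequalities was developed in [2], [3]. For a single quadratic constraint on the model, the matrix S-lemma of [3] is lossless. With several constraints, one multiplier per constraint gives a sufficient condition [4], [5]. Recent work treats sample-covariance bounds for unbounded noise [6], exact conditions under a Frobenius-type bound [7], and outer approximations of sums of matrix ellipsoids [8]. To our knowledge, none of these works bounds the loss for an intersection of matrix ellipsoids.

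**Core Contributions.** Under the excitation and compactness assumptions of Section II, we establish the following.

1. The worst-case loss of the condition in [1], measured on the noise bound, is asymptotically $n(1-T^{-2/n})$. It behaves like $2\ln T$ when $\ln T\ll n$ and saturates at $n$.
2. With many realizations, this factor multiplies only the *excess* of the noise bound over the true covariance.
3. A modified convex condition loses a factor of at most $9$. For zero-mean noise, its loss vanishes as $N\to\infty$.
4. Exact verification is coNP-hard for two matrix ellipsoids. Hence the matrix S-lemma has no exact polynomial-time extension to two constraints unless P = NP.

**Literature on Approximate S-Lemmas.** The closest results concern a *vector* in an intersection of concentric ellipsoids, where semidefinite relaxation loses a logarithmic factor [9], [10]. One indefinite constraint is allowed in [11]. We borrow sign rounding from [9], [10] and the fourth-moment argument from [11]. In our problem the unknown is a matrix, the centers differ, and all $T$ forms may be indefinite. We also obtain the leading constant jointly in $n$ and $T$.

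Polynomial multipliers are standard for robust matrix inequalities [12], and state-dependent Farkas multipliers were used for polytopic noise in [13]. Our hardness proof makes two matrix ellipsoids imitate interval uncertainty, whose hardness is classical [14]. For a vector unknown, in contrast, a fixed number of homogeneous quadratic equations can be decided in polynomial time [15].

**Organization.** Section II describes the setting, and Section III states the main results. Section IV discusses their scope, Section V presents the extremal example, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Description

### A. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $|v|_Q=(v^\top Qv)^{1/2}$. Vertical concatenation is $[v;z]$, the all-ones vector is $\mathbb 1$, and $t_+=\max\{t,0\}$. The letter $C$ denotes an absolute constant.

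### B. Stochastic Polynomial Systems and Data

As in [1], consider

$$x^+=A\mathcal F(x)+B\mathcal G(x)u+\varsigma,\qquad x\in\mathbb R^n. \tag{1}$$

The dictionaries $\mathcal F(x)=\mathcal J(x)x$ and $\mathcal G(x)$ are known, with $\mathcal J$ and $\mathcal G$ polynomial. The matrix $\Phi_\star=[A\ \ B]\in\mathbb R^{n\times p}$ is unknown. The noise is i.i.d., with mean $\mu$ and covariance $\Sigma$ obeying known bounds $\mu\mu^\top\preceq\Gamma_\mu$ and $\Sigma\preceq\Gamma_\Sigma$.

The data are $N$ independent realizations $x^i(0),\dots,x^i(T)$, with $T\ge2$, that share the initial state and the input sequence. For $j=1,\dots,T$, define

$$h_j^i=\begin{bmatrix}\mathcal F(x^i(j-1))\\ \mathcal G(x^i(j-1))\,u(j-1)\end{bmatrix},\qquad H_j=\frac1N\sum_{i=1}^N h_j^ih_j^{i\top},$$

$$\mathcal S_j(\Phi)=\frac1N\sum_{i=1}^N\big(x^i(j)-\Phi h_j^i\big)\big(x^i(j)-\Phi h_j^i\big)^\top .$$

Given a tolerance $\epsilon>0$, put $\Gamma=\Gamma_\Sigma+\Gamma_\mu+\epsilon I$. The DC set is

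$$\mathcal C(\Gamma)=\{\Phi:\ \mathcal S_j(\Phi)\preceq\Gamma,\ \ j=1,\dots,T\}. \tag{2}$$

One has $\mathcal S_j(\Phi)-\Gamma=[I\ \ \Phi]\,\mathcal R_j\,[I\ \ \Phi]^\top$, where

$$\mathcal R_j=\frac1N\sum_{i=1}^N\begin{bmatrix}x^i(j)\\-h_j^i\end{bmatrix}\begin{bmatrix}x^i(j)\\-h_j^i\end{bmatrix}^\top-\begin{bmatrix}\Gamma&0\\0&0\end{bmatrix}. \tag{3}$$

**Assumption 1.** The state set $X\subset\mathbb R^n$ on which certificates are sought is nonempty and compact. The data are persistently exciting, *i.e.*, $\sum_jH_j\succ0$, and $\mathcal C(\Gamma)\neq\emptyset$.

### C. Stochastic Control Barrier Certificates

Fix $\kappa\in(0,1)$ and $\rho>0$. A *candidate* consists of a matrix $\bar P\succ0$ and a polynomial feedback $u=\mathcal K(x)x$. Set $\Lambda(x)=[\mathcal J(x);\mathcal G(x)\mathcal K(x)]$.

**Definition 1 (Validity).** A candidate is *valid* on a set of models if every $\Phi$ in that set satisfies

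$$(1+\rho)\,\Phi\Lambda(x)\bar P\Lambda(x)^\top\Phi^\top\prec\kappa\bar P,\qquad\forall x\in X. \tag{4}$$

Suppose $\Phi_\star$ satisfies (4), even non-strictly. Then $\mathcal B(x)=x^\top\bar P^{-1}x$ obeys $\mathbb E[\mathcal B(x^+)\mid x]\le\kappa\mathcal B(x)+\psi$ on $X$ for an explicit $\psi$. This is the drift condition behind the safety guarantee of [1]. To enforce it on all of $\mathcal C(\Gamma)$, [1, Theorem 2] asks for multipliers $\alpha_j(x)\ge0$ such that, on $X$,

$$\begin{bmatrix}-\kappa\bar P&0&0\\ *&0&\Lambda(x)\bar P\\ *&*&-(1+\rho)^{-1}\bar P\end{bmatrix}-\sum_{j=1}^T\alpha_j(x)\begin{bmatrix}\mathcal R_j&0\\ *&0\end{bmatrix}\preceq0. \tag{5}$$

This condition is linear in $\bar P$, $\bar{\mathcal K}=\mathcal K\bar P$ and the multipliers. To compare it with validity, we separate the part of the residual that no model can explain.

**Definition 2 (Noise Floor).** A symmetric matrix $\Gamma_0\prec\Gamma$ is a *floor* if $\mathcal S_j(\Phi)\succeq\Gamma_0$ for all $j$ and all $\Phi\in\mathbb R^{n\times p}$. For $\gamma\ge0$, let

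$$\mathcal C_\gamma=\mathcal C\big(\Gamma_0+\gamma(\Gamma-\Gamma_0)\big).$$

Thus $\mathcal C_1=\mathcal C(\Gamma)$. Zero is always a floor, in which case $\mathcal C_\gamma=\mathcal C(\gamma\Gamma)$. Any proposed floor can be checked against the $T$ least-squares residuals.

**Definition 3 (Conservatism Factor).** A number $\gamma\ge1$ is *admissible* for $(n,T)$ if the following holds for all dictionaries, state sets, data, bounds and floors satisfying Assumption 1: every candidate valid on $\mathcal C_\gamma$ satisfies (5) with polynomial multipliers that are nonnegative on $X$. The infimum of the admissible numbers is $\gamma^\star(n,T)$.

> **Problem 1.** Determine $\gamma^\star(n,T)$, identify the effect of the number of realizations, and find a convex condition with a smaller loss.

## III. Conservatism of the Data-Driven Design

Throughout, let

$$L=L(n,T)=n\big(1-T^{-2/n}\big). \tag{6}$$

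This quantity lies between $\frac12\min\{n,2\ln T\}$ and $\min\{n,2\ln T\}$. Our main result identifies it as the conservatism factor.

**Theorem 1 (Sharp Conservatism).** For all $n\ge1$ and $T\ge2$,

$$L-C\ln(2+L)\ \le\ \gamma^\star(n,T)\ \le\ L+CL^{3/4}.$$

In particular, $\gamma^\star(n,T)/L(n,T)\to1$ whenever $\min\{n,T\}\to\infty$.

For small problems, an explicit bound is more useful.

**Proposition 1 (Explicit Bound).** Let $r_T$ be the largest integer with $r_T(r_T+1)/2\le T+2$. Then $1+\min\{2n,r_T\}$ is admissible.

**Remark 1 (On the Dictionary).** Neither upper bound involves $p$, $N$ or the polynomial degrees. The candidate is also left unchanged, so any level-set or input constraints that it meets are retained.

A higher floor strengthens both results. Repetition supplies such a floor, without any moment assumption on the regressors.

**Lemma 1 (Floor from Repetition).** Let $0<\zeta\le\epsilon$, and let $b_N(\zeta)$ be the probability that the average of $N$ independent copies of $(\varsigma-\mu)(\varsigma-\mu)^\top$ differs from $\Sigma$ by more than $\zeta$ in spectral norm. With probability at least

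$$1-T\,b_N(\zeta)-\frac{T(p+1)\operatorname{Tr}\Sigma}{N\zeta},$$

the matrix $\Gamma_0=\Sigma-2\zeta I$ is a floor. If $\mu=0$, then on the same event $\Phi_\star\in\mathcal C_\chi$ with $\chi=3\zeta/(\epsilon+2\zeta)\le1$.

The law of large numbers gives $b_N(\zeta)\to0$. If fourth moments exist, Chebyshev's inequality gives $b_N(\zeta)\le\mathbb E|\varsigma-\mu|^4/(N\zeta^2)$.

The loss in Theorem 1 arises because one weighting of the time steps must serve all $n$ columns of $\Lambda(x)$ at once. We therefore let the weighting depend on a direction $\xi\in\mathbb R^n$. For all $x\in X$ and $|\xi|=1$, we require $\alpha_j(x,\xi)\ge0$ and

$$\begin{bmatrix}-\kappa\bar P&0&0\\ *&0&\Lambda(x)\bar P\xi\\ *&*&-(1+\rho)^{-1}\xi^\top\bar P\xi\end{bmatrix}-\sum_{j=1}^T\alpha_j(x,\xi)\begin{bmatrix}\mathcal R_j&0\\ *&0\end{bmatrix}\preceq0. \tag{7}$$

This condition uses the same data matrices as (5) and is still linear in $\bar P$, $\bar{\mathcal K}$ and the multipliers.

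**Theorem 2 (Direction-Dependent Multipliers).**

(a) Condition (5) implies (7). Condition (7) implies the non-strict form of (4) for every $\Phi\in\mathcal C(\Gamma)$.

(b) Let Assumption 1 hold, fix a floor, and suppose $\mathcal C_\chi\ne\emptyset$ for some $\chi\in[0,1]$. Put $\gamma=(1+2\sqrt\chi)^2$. Then every candidate valid on $\mathcal C_\gamma$ satisfies (7) with polynomial multipliers. In particular, $\gamma=9$ always suffices.

By part (a), condition (7) can replace (5) without changing the drift guarantee or its confidence. Lemma 1 now yields the following comparison.

**Corollary 1 (Many Realizations).** Let $X$ be compact and $\mu=0$. Fix $T$, $\epsilon$, a number $\delta>0$ and an admissible $\gamma$. With probability tending to one as $N\to\infty$, the following hold whenever the data are persistently exciting:

(a) every candidate valid on $\mathcal C\big(\Sigma+\gamma(\Gamma-\Sigma)+\delta I\big)$ satisfies (5);

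(b) every candidate valid on $\mathcal C(\Gamma+\delta I)$ satisfies (7).

One might hope for a fast exact test, at least for short horizons. The last result excludes this unless P = NP.

**Theorem 3 (Hardness for Two Constraints).** Let $\kappa=1/2$ and $\rho=1$. Given rational data, $\Gamma$ and $\bar P$, it is coNP-hard to decide validity on $\mathcal C(\Gamma)$. This holds under Assumption 1 for linear systems without input, with $T=3$ and with the first constraint in (2) satisfied by every model.

## IV. Discussion

**Reading an Infeasible Program.** Suppose Assumption 1 holds and (5) is infeasible for all multiplier degrees. Then, for every admissible $\gamma$, no candidate is valid on $\mathcal C_\gamma$. Infeasibility thus becomes a statement about the data. The benchmarks in [1] have $n=3$ and $T\le10$, for which Proposition 1 allows $\gamma=5$.

**Cost in Realizations.** If $\mu=0$ and the moment bounds are exact, Corollary 1 shows that (5) at tolerance $\epsilon$ is asymptotically at least as strong as the exact test at tolerance $\gamma\epsilon$. Under the rule $N\propto\epsilon^{-2}$ of [1], dividing the tolerance by $\gamma$ takes $\gamma^2$ times as many realizations. Condition (7) spends computation instead.

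**Bounded Disturbances.** The upper bounds in Theorems 1 and 2 are deterministic. With $N=1$ and $\Gamma_0=0$, they cover the instantaneous disturbance bounds of [5]. The amplitude of the disturbance is then inflated by $\sqrt\gamma$.

**Limitations.** We quantify the step from (4) to (5). The earlier steps in [1], namely the quadratic barrier, Young's inequality and the matrix form (4), have their own conservatism. We give no bound on the degree of the multipliers, and (7) has $n$ more indeterminates than (5). Theorem 3 concerns verification of a given candidate and uses ill-conditioned data encoded in binary.

## V. Case Study

We treat analytically the example that gives the lower bound in Theorem 1. Let $m\le n$ and $B=[I_m;0]\in\mathbb R^{n\times m}$, and consider

$$x^+=BB^\top x+Bu+\varsigma,\qquad\varsigma\sim\mathcal N(0,I).$$

The first $m$ states are integrators. Take $\mathcal J=I_n$, $\mathcal G=I_m$ and the exact bounds $\Gamma_\mu=0$, $\Gamma_\Sigma=I$. The experiment starts at the origin and applies $u(j-1)=a\,e_j$, where $e_1,\dots,e_T$ are unit vectors in $\mathbb R^m$. Put

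$$\varrho=\min_{|z|=1}\max_j|e_j^\top z|.$$

**Proposition 2 (Noisy Integrator).** Let $1\le\gamma<m\varrho^2$. For every sufficiently small $\epsilon$ there is an amplitude $a>0$ such that, almost surely for all large $N$, the data satisfy Assumption 1 and:

(a) the candidate $\bar P=I$, $\mathcal K=-B^\top$ is valid on $\mathcal C((1+\gamma\epsilon)I)$;

(b) condition (5) with $\Gamma=(1+\epsilon)I$ fails at every $x$, for every candidate and all nonnegative multipliers.

The Appendix shows that, for a suitable $m$, randomly drawn directions give $m\varrho^2\ge L-C\ln(2+L)$. The worst case thus occurs for a simple plant under random excitation. When $\gamma>1$, Corollary 1 shows that (7) is feasible on the same data with probability tending to one.

For $m=2$ and equally spaced lines, $m\varrho^2=1+\cos(\pi/T)$. At the benchmark sizes of [1], namely $n=3$ and $7\le T\le10$, this gives $1.9\le\gamma^\star\le5$.

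## VI. Conclusion

Under persistent excitation and on a compact state set, merging $T$ consistent data-conformity constraints by scalar multipliers costs asymptotically $n(1-T^{-2/n})$ in the worst case. Repetition confines this loss to the excess of the noise bound. For zero-mean noise, direction-dependent multipliers remove it in the limit. The trade-off between the degree of these multipliers and the remaining loss is left open.

## Appendix: Proof of Statements

### A. Common Tools

Let Assumption 1 hold, fix a floor, and put $Q=\Gamma-\Gamma_0\succ0$. For $y=[v;z]\in\mathbb R^{n+p}$, define

$$\|y\|_j^2=y^\top\mathcal R_jy+|v|_Q^2.$$

If $v\neq0$, then $z=\Phi^\top v$ for some $\Phi$, and this expression equals $v^\top(\mathcal S_j(\Phi)-\Gamma_0)v\ge0$. If $v=0$, it equals $z^\top H_jz$. Hence $\|\cdot\|_j$ is a seminorm, and

$$\Phi\in\mathcal C_\gamma\iff\big\|[v;\Phi^\top v]\big\|_j\le\sqrt\gamma\,|v|_Q\quad\text{for all }v,j. \tag{8}$$

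By the Schur complement, (5) at a point $x$ reads $\mathcal R_0\preceq\sum_j\alpha_j\mathcal R_j$, with

$$\mathcal R_0=\operatorname{diag}\big(-\kappa\bar P,\ (1+\rho)\Lambda\bar P\Lambda^\top\big). \tag{9}$$

Condition (7) at a point $(x,\xi)$ has the same form, with

$$\mathcal R_0=\operatorname{diag}(-\kappa\bar P,\ gg^\top),\qquad g=\sqrt{1+\rho}\;\Lambda\bar P\xi/|\xi|_{\bar P}. \tag{10}$$

In both cases it suffices to find, at each point, some $\alpha\ge0$ giving a *strict* inequality. Such an $\alpha$ can be made positive, and it works on a neighborhood. A partition of unity then gives continuous positive multipliers with strict inequality on the compact parameter set. Uniform polynomial approximation preserves both properties.

**Lemma 2 (Dual Witness).** Suppose no $\alpha\ge0$ satisfies $\mathcal R_0\prec\sum_j\alpha_j\mathcal R_j$. Then there is a matrix $Y=[V;W]$, with columns $y_a=[v_a;z_a]$, such that

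$$\sum_a|v_a|_Q^2=1,\qquad\sum_a\|y_a\|_j^2\le1\ \ \forall j,\qquad\sum_ay_a^\top\mathcal R_0y_a\ge0. \tag{11}$$

*Proof.* Separate the convex set $\{\mathcal R_0-\sum_j\alpha_j\mathcal R_j:\alpha\ge0\}$ from the open cone of negative definite matrices. This gives $Z=YY^\top\ne0$ with $\operatorname{Tr}(Z\mathcal R_0)\ge0$ and $\operatorname{Tr}(Z\mathcal R_j)\le0$ for $j\ge1$. The latter inequalities say that $\sum_a\|y_a\|_j^2\le\sum_a|v_a|_Q^2$. If $V=0$, they and $\sum_jH_j\succ0$ force $W=0$. So $V\neq0$, and we rescale. ∎

**Lemma 3 (Completion).** Let $\mathcal R_0$ be as in (9). Suppose $y=[v;z]$ satisfies $v\ne0$, $y^\top\mathcal R_0y\ge0$ and $\max_j\|y\|_j^2\le s|v|_Q^2$. Then the candidate is not valid on $\mathcal C_{1+s}$.

*Proof.* Pick $\Phi_0\in\mathcal C_1$. Define $\Phi$ by $\Phi^\top v=z$, and by $\Phi^\top w=\Phi_0^\top w$ whenever $w^\top Qv=0$. For such $w$ and $t\in\mathbb R$,

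$$\big\|[tv+w;\Phi^\top(tv+w)]\big\|_j\le\sqrt s\,|tv|_Q+|w|_Q\le\sqrt{1+s}\,|tv+w|_Q .$$

Thus $\Phi\in\mathcal C_{1+s}$ by (8), while (4) fails in the direction $v$. ∎

**Lemma 4 (Spherical Estimates).**

(a) Let $\omega$ consist of independent blocks $\omega_a$, each uniform on the sphere of radius $\sqrt{d_a}$ in $\mathbb R^{d_a}$. (A block with $d_a=1$ is a random sign.) For symmetric $M$, the variable $F=\omega^\top M\omega$ satisfies

$$\mathbb EF=\operatorname{Tr}M,\qquad\operatorname{Var}F\le2\|M\|_F^2,\qquad\mathbb P(F\ge\mathbb EF)\ge\tfrac1{1500}.$$

(b) Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$, with $m\ge2$. For $0<t\le1$,

$$\tfrac1{2m}\,t^{(m-1)/2}\le\mathbb P(\theta_1^2\ge1-t)\le t^{(m-1)/2}.$$

*Proof.* (a) Remove the scalar part of each diagonal block of $M$ to obtain $M'$. Then $F':=F-\operatorname{Tr}M=\omega^\top M'\omega$ is centered, and

$$\mathbb EF'^2=\sum_a\frac{2d_a}{d_a+2}\|M'_{aa}\|_F^2+2\sum_{a\ne b}\|M'_{ab}\|_F^2 .$$

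Since $M'_{aa}=0$ when $d_a=1$, this lies between $\|M'\|_F^2$ and $2\|M'\|_F^2\le 2\|M\|_F^2$. For the last claim we may assume $M'\neq0$.

Write a standard Gaussian vector $\eta$ blockwise as $\eta_a=s_a\omega_a$, with independent radial factors. Then $\mathbb Es_a^2=1$, and $\mathbb Es_a\ge\sqrt{2/\pi}$ by comparison with the $\ell_1$ norm. Divide each off-diagonal block $M'_{ab}$ by $\mathbb Es_a\,\mathbb Es_b$ to obtain a traceless matrix $M''$. We have $F'=\mathbb E[\eta^\top M''\eta\mid\omega]$, so Jensen's inequality gives

$$\mathbb EF'^4\le12\|M''\|_F^4+48\operatorname{Tr}(M''^4)\le60(\pi/2)^4\|M'\|_F^4\le366\,(\mathbb EF'^2)^2 .$$

By Hölder's inequality, $(\mathbb E|F'|)^2\ge(\mathbb EF'^2)^3/\mathbb EF'^4$. Also $(\mathbb E|F'|)^2=4(\mathbb EF'_+)^2\le4\,\mathbb EF'^2\,\mathbb P(F'\ge0)$. Hence $\mathbb P(F'\ge0)\ge1/1464$.

(b) Put $k=(m-1)/2$. The variable $1-\theta_1^2$ has the $\mathrm{Beta}(k,\frac12)$ law, so the probability equals

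$$\frac{t^k}{\mathrm B(k,\frac12)}\int_0^1s^{k-1}(1-ts)^{-1/2}\,ds .$$

The integral lies between $1/k$ and $\mathrm B(k,\frac12)$. Moreover, $k\,\mathrm B(k,\frac12)\le k\pi\le2m$. ∎

### B. Proof of Theorem 1

**Upper bound.** Fix $x\in X$ and suppose that no strict multipliers exist for (9). Take $Y$ from Lemma 2 and $\Phi_0\in\mathcal C_1$. Put $C_0=9000$ and $k=\lceil\sqrt L+4C_0\rceil$. After adding zero columns, we may assume that $Y$ has $r\ge k+n$ columns. Define

$$G=V^\top QV,\qquad D=W-\Phi_0^\top V .$$

By (11), $\operatorname{Tr}G=1$, and each form $\omega\mapsto\|Y\omega\|_j^2$ is positive semidefinite with trace at most one.

*Construction of a random direction.* We split $\mathbb R^r$ orthogonally as $U_0\oplus U_1\oplus U_2$. Let $U_0$ be spanned by eigenvectors of $G$ for its $k$ largest eigenvalues. Since $\Lambda^\top D$ has $n$ rows, it vanishes on a subspace $U_2\subset U_0^\perp$ of codimension $n$ in $U_0^\perp$. Let $U_1$ be the remaining $n$-dimensional space.

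Let $\omega=\omega_0+\omega_1+\omega_2$ have independent parts, as follows:

- $\omega_0$ has random sign coordinates in the chosen eigenbasis of $U_0$;
- $\omega_1$ is uniform on the sphere of radius $\sqrt n$ in $U_1$;
- $\omega_2$ has random sign coordinates in an orthonormal basis of $U_2$ that diagonalizes the compression of $G$ to $U_2$.

In particular, $|V\omega_2|_Q\le1$ surely. Set

$$y=Y\omega-[0;D\omega_2]=Y\omega_0+Y\omega_1+[V\omega_2;\Phi_0^\top V\omega_2].$$

The first block of $y$ is $v=V\omega$. By (8) and the trace bound,

$$\|y\|_j\le\sqrt k+\|Y\omega_1\|_j+1. \tag{12}$$

*The target inequality.* Since $\Lambda^\top D\omega_2=0$, we have $y^\top\mathcal R_0y=\omega^\top Y^\top\mathcal R_0Y\omega$. Its mean is nonnegative by (11). Lemma 4(a) therefore gives $y^\top\mathcal R_0y\ge0$ with probability at least $1/1500=6/C_0$.

*The length of $v$.* The variable $|v|_Q^2=\omega^\top G\omega$ has mean one, and the contribution of $U_0$ is constant. On $U_0^\perp$, the eigenvalues of $G$ are at most $1/k$ and sum to at most one. By Lemma 4(a), the variance is at most $2/k$. Hence $|v|_Q^2\ge1-\sqrt{C_0/k}$, except with probability at most $2/C_0$.

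*The data constraints.* Diagonalizing on $U_1$ gives $\|Y\omega_1\|_j^2=\sum_a\lambda_a(f_a^\top\omega_1)^2$, with unit vectors $f_a\in U_1$, $\lambda_a\ge0$ and $\sum_a\lambda_a\le1$. Convexity and Lemma 4(b) yield

$$\mathbb E\big(\|Y\omega_1\|_j^2-L\big)_+\le\int_L^n\Big(1-\frac sn\Big)^{(n-1)/2}ds\le2\Big(1-\frac Ln\Big)^{n/2}=\frac2T .$$

For $n=1$, the tail bound used here is trivial. Summing over $j$ and applying Markov's inequality gives $\max_j\|Y\omega_1\|_j^2\le L+C_0$, except with probability at most $2/C_0$.

All three events thus hold for some outcome. By (12), Lemma 3 applies with

$$s=\frac{\big(\sqrt{L+C_0}+\sqrt k+1\big)^2}{1-\sqrt{C_0/k}} .$$

The denominator is at least $1/2$, we have $L\ge3/4$, and $\sqrt L\le k\le C\sqrt L$. Therefore $1+s\le L+CL^{3/4}$. Validity on $\mathcal C_{1+s}$ thus forces strict multipliers at every $x$, so $1+s$ is admissible.

**Lower bound.** We first show that $\gamma^\star\ge m\varrho^2$ for any directions as in Section V. Let $1\le\gamma'<\gamma<m\varrho^2$, and take $\epsilon$ and $a$ from Proposition 2. Choose $\zeta\le\epsilon$ with $\gamma'(\epsilon+2\zeta)\le\gamma\epsilon$. By Lemma 1, for large $N$ some data set satisfies the conclusions of Proposition 2 and has the floor $(1-2\zeta)I$. For these data, $\mathcal C_{\gamma'}\subset\mathcal C((1+\gamma\epsilon)I)$. So $\gamma'$ is not admissible.

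It remains to choose the directions, which we do by the standard random covering argument. We may assume that $L$ exceeds a large absolute constant. Put $m=\min\{n,\lceil L^2\rceil\}$. If $m<n$, then $n>2L$, and hence $\ln T\le L$. In that case,

$$L(m,T)\ge2\ln T-2(\ln T)^2/m\ge L-2 .$$

The bound $L(m,T)\ge L-2$ is trivial if $m=n$.

Since $T\ge e^{L/2}$, the number $T'=T/(6m^3)$ exceeds one. Put $t=T'^{-2/m}$, and draw $e_1,\dots,e_T$ independently and uniformly. For a fixed unit vector $z$, Lemma 4(b) gives

$$\mathbb P\big((e_j^\top z)^2\ge1-t\big)\ge t^{m/2}/(2m)=3m^2/T .$$

The sphere has a $1/m$-net with at most $(3m)^m$ points. With probability at least $1-(3m)^me^{-3m^2}\ge1-e^{-m^2}$, every net point satisfies this event for some $j$. Then $\varrho\ge\sqrt{1-t}-1/m$. As $L(m,\cdot)$ is $2$-Lipschitz in the logarithm of its argument,

$$m\varrho^2\ge L(m,T')-2\ge L-4-2\ln(6m^3)\ge L-C\ln(2+L).\qquad∎$$

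### C. Proof of Proposition 1

Suppose again that strict multipliers for (9) do not exist, and take $Y$ from Lemma 2. We can reduce its number of columns in two ways.

First, multiply $Y$ on the right by a matrix whose columns are an orthonormal basis of the row space of $[V;\Lambda^\top W]$. This leaves at most $2n$ columns. It preserves the first and third sums in (11) and does not increase the second.

Alternatively, observe that (11) involves $T+2$ linear functionals of $YY^\top$. If a system of $t$ linear equations has a positive semidefinite solution, it has one whose rank $r$ satisfies $r(r+1)/2\le t$ [16]. This leaves at most $r_T$ columns.

We may therefore assume $r\le\min\{2n,r_T\}$. After a rotation, $V^\top QV$ is diagonal. Every sign vector $\omega$ then gives $|V\omega|_Q=1$ and $\|Y\omega\|_j^2\le r$. By averaging, some sign vector also gives $\omega^\top Y^\top\mathcal R_0Y\omega\ge0$. Lemma 3 with $s=r$ completes the proof. ∎

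### D. Proof of Lemma 1

Fix $j$, and let $\tilde Z\in\mathbb R^{n\times N}$ have columns $\varsigma^i(j-1)-\mu$. Let $\Pi$ be the orthogonal projector of $\mathbb R^N$ onto the span of $\mathbb 1$ and the rows of $[h_j^1\ \cdots\ h_j^N]$. The residual matrix $R$ of any model $\Phi$ satisfies $R(I-\Pi)=\tilde Z(I-\Pi)$. Therefore

$$N\mathcal S_j(\Phi)=RR^\top\succeq\tilde Z\tilde Z^\top-\tilde Z\Pi\tilde Z^\top .$$

The columns of $\tilde Z$ are centered, mutually independent, and independent of $\Pi$. Hence $\mathbb E\operatorname{Tr}(\tilde Z\Pi\tilde Z^\top)\le(p+1)\operatorname{Tr}\Sigma$. By Markov's inequality and a union bound, with the stated probability,

$$\tilde Z\Pi\tilde Z^\top\preceq N\zeta I\quad\text{and}\quad\|\tilde Z\tilde Z^\top/N-\Sigma\|\le\zeta\qquad\text{for all }j.$$

Then $\mathcal S_j(\Phi)\succeq\Gamma_0$ for all $\Phi$, and $\Gamma-\Gamma_0\succeq(\epsilon+2\zeta)I$. If $\mu=0$, we also have $\mathcal S_j(\Phi_\star)\preceq\Gamma_0+3\zeta I\preceq\Gamma_0+\chi(\Gamma-\Gamma_0)$. ∎

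### E. Proof of Theorem 2 and Corollary 1

**Part (a).** A congruence with $\operatorname{diag}(I,I,\xi)$ turns (5) into (7). Next, let (7) hold and let $\Phi\in\mathcal C(\Gamma)$. Evaluating the form (10) at $[v;\Phi^\top v]$ gives $(v^\top\Phi g)^2\le\kappa|v|_{\bar P}^2$. The maximum of the left side over $\xi$ is $(1+\rho)|\Lambda^\top\Phi^\top v|_{\bar P}^2$, which proves the claim.

**Part (b).** Fix $(x,\xi)$ and $\Phi_0\in\mathcal C_\chi$. Let $d_*$ maximize $g^\top d$ over the compact set $\{d:d^\top H_jd\le1\ \forall j\}$, and put $\sigma=g^\top d_*$. The origin is strictly feasible. The optimality conditions therefore give $g=\sum_j\lambda_jH_jd_*$, with $\lambda_j\ge0$ supported on the active constraints. Consequently,

$$\sum_j\lambda_j=\sigma,\qquad|g^\top d|\le\sum_j\lambda_j\,\|[0;d]\|_j\quad\forall d. \tag{13}$$

Put $\bar\sigma=(1+\sqrt\chi)\sigma$ and

$$q(v,\tau)=(g^\top\Phi_0^\top v+\tau)^2-\kappa|v|_{\bar P}^2 .$$

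We claim that $q(v,\tau)<0$ whenever $(v,\tau)\ne0$ and $\tau^2\le\bar\sigma^2|v|_Q^2$. For such a pair, $v\neq0$ and $\tau=t\sigma|v|_Q$ with $|t|\le1+\sqrt\chi$. By (8), the model

$$\Phi=\Phi_0+t\,Qv\,d_*^\top/|v|_Q$$

belongs to $\mathcal C_\gamma$, because $\sqrt\chi+|t|\le\sqrt\gamma$. It satisfies $g^\top\Phi^\top v=g^\top\Phi_0^\top v+\tau$. Since $gg^\top\preceq(1+\rho)\Lambda\bar P\Lambda^\top$, validity proves the claim.

The strict S-lemma for one homogeneous constraint [17] now gives $\lambda\ge0$ with

$$q(v,\tau)<\lambda\big(\tau^2-\bar\sigma^2|v|_Q^2\big)\qquad\forall(v,\tau)\ne0. \tag{14}$$

When $\sigma=0$, this is Finsler's lemma.

Suppose that no strict multipliers exist for (10), and take $Y$ from Lemma 2. Put $d_a=z_a-\Phi_0^\top v_a$ and $\tau_a=g^\top d_a$. By (8), (11) and Minkowski's inequality,

$$\Big(\sum_a\|[0;d_a]\|_j^2\Big)^{1/2}\le1+\sqrt\chi .$$

Together with (13), this gives $\sum_a\tau_a^2\le\bar\sigma^2$. Some $v_a$ is nonzero, so summing (14) yields $\sum_ay_a^\top\mathcal R_0y_a=\sum_aq(v_a,\tau_a)<0$. This contradicts (11). ∎

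**Proof of Corollary 1.** For fixed $\zeta\le\epsilon$, the event in Lemma 1 has probability tending to one. On it, $\Phi_\star\in\mathcal C_\chi\subset\mathcal C_1$. The bounds needed for (5) and (7) are, respectively,

$$\Sigma+\gamma(\Gamma-\Sigma)+2(\gamma-1)\zeta I\qquad\text{and}\qquad\Gamma+4(\sqrt\chi+\chi)(\Gamma-\Sigma+2\zeta I).$$

Since $\chi\to0$ as $\zeta\to0$, both claims follow by taking $\zeta$ small. ∎

### F. Proof of Theorem 3

We reduce from the NP-complete problem of deciding whether a connected simple graph on $n\ge2$ vertices has a cut with at least $k$ edges [18]. We may assume $1\le k\le n^2/4$. The Laplacian $\mathcal L$ has kernel spanned by $\mathbb 1$, and its other eigenvalues lie in $[n^{-2},n]$. The maximum of $z^\top\mathcal Lz$ over $[-1,1]^n$ is four times the maximum cut.

**Construction of the data.** Put

$$b=100n^3,\quad s=\frac{2b}{b^2+1},\quad s'=\frac{b^2-1}{b^2+1},\quad S=\operatorname{diag}(b,b^2,\dots,b^n),\quad\tilde S=b^{2n}S^{-1}.$$

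Then $s^2+s'^2=1$ and $\tilde S\succeq S$. Take $N=4n$ realizations from the origin. Their states at times $1$, $2$, $3$ are the columns of

$$[S\ \ 0\ \ 0\ \ 0],\qquad[0\ \ \tilde S\ \ 0\ \ 0],\qquad[0\ \ 0\ \ sS\ \ s'\tilde S].$$

Let $\mathcal J=I$, $N\Gamma=s^2S^2+\tilde S^2$, and $\bar P=\mathcal L+\eta I$ with $\eta=16s^2k/n$. All these numbers have polynomial bit size.

The first constraint in (2) is $S^2\preceq N\Gamma$, which holds for every model $A$. The other two are $AS^2A^\top\preceq s^2S^2$ and $A\tilde S^2A^\top\preceq s^2\tilde S^2$. Thus Assumption 1 holds, and

$$\mathcal C(\Gamma)=\{A:\ \|S^{-1}AS\|\le s,\ \ \|SAS^{-1}\|\le s\}.$$

This set contains every diagonal matrix with entries $\pm s$, and each of its members satisfies $|A_{il}|\le s\,b^{-|i-l|}$. Validity means that $A\bar PA^\top\prec\bar P/4$ on this set.

**Graphs with a cut of size at least $k$.** Let $A$ be diagonal, with entries $\pm s$ according to the cut. Then

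$$\mathbb 1^\top A\bar PA^\top\mathbb 1\ge4s^2k=\tfrac14\mathbb 1^\top\bar P\mathbb 1,$$

so the candidate is not valid.

**Graphs without such a cut.** Let $A\in\mathcal C(\Gamma)$ and $\nu=1+2/(b-1)$. The absolute row and column sums of $A$ are at most $s\nu$. Hence $\|A\|\le s\nu$, and $z=A^\top\mathbb 1$ satisfies $z^\top\bar Pz\le s^2\nu^2(4(k-1)+\eta n)$. Using $\bar P^{-1}\preceq\mathbb 1\mathbb 1^\top/(\eta n)+n^2I$, we obtain

$$\|\bar P^{-1/2}A\bar P^{1/2}\|^2\le\nu^2\,\frac{k-1}{4k}+s^2\nu^2\big(1+n^2(n+\eta)\big).$$

Here $\nu^2\le1+5/b$, $s\le2/b$ and $\eta\le1$. The right side is therefore at most $\frac14-\frac1{n^2}+\frac3b<\frac14$, so the candidate is valid. ∎

### G. Proof of Proposition 2

Put $c=\sqrt{\kappa/(1+\rho)}$. Choose $\gamma_1\in(\gamma,m\varrho^2)$ and $c<b<b_1<1$ with $b_1\sqrt{\gamma_1/(m\varrho^2)}<c$. Set $a=\sqrt{m\epsilon}/b_1$.

Write $\Delta=\Phi-\Phi_\star=[\Delta_A\ \ \Delta_B]$ and $\bar H_j=\mathbb EH_j$. By the strong law of large numbers, almost surely $H_j\to\bar H_j$ and

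$$\mathcal S_j(\Phi)\to I+\Delta\bar H_j\Delta^\top\quad\text{uniformly for bounded }\Delta. \tag{15}$$

For $z=[z_x;z_u]$,

$$z^\top\bar H_jz=\operatorname{Var}\big(z_x^\top x(j-1)\big)+\big(z_x^\top\mathbb Ex(j-1)+a\,e_j^\top z_u\big)^2. \tag{16}$$

The variance equals $|z_x|^2$ for $j=2$, and the $e_j$ span $\mathbb R^m$ because $\varrho>0$. Hence $\sum_j\bar H_j\succ0$. Together with (15) at $\Delta=0$, this gives Assumption 1 for large $N$.

**Part (a).** The triangle inequality gives $\Delta H_j\Delta^\top\preceq2\mathcal S_j(\Phi)+2\mathcal S_j(\Phi_\star)$. So the sets $\mathcal C((1+\gamma\epsilon)I)$ are uniformly bounded for large $N$. By (15), their members eventually satisfy $\Delta\bar H_j\Delta^\top\preceq\gamma_1\epsilon I$ for all $j$.

Apply (16) to $z=\Delta^\top v$ with $|v|=1$, and use $|\mathbb Ex(j-1)|\le aT$. This gives

$$|z_x|\le\sqrt{\gamma_1\epsilon},\qquad\varrho\,|z_u|\le\sqrt{\gamma_1\epsilon}\,(1/a+T).$$

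Under $\mathcal K=-B^\top$, the closed-loop matrix is $\Delta_A-\Delta_BB^\top$. Its norm is at most

$$b_1\sqrt{\gamma_1/(m\varrho^2)}+\sqrt{\gamma_1\epsilon}\,(1+T/\varrho).$$

For small $\epsilon$ this is less than $c$, which is (4) with $\bar P=I$.

**Part (b).** Suppose (5) holds at some $x$ with multipliers $\alpha\ge0$, and put $K=\mathcal K(x)$. Then every $\Phi$ with $\sum_j\alpha_j(\mathcal S_j(\Phi)-\Gamma)\preceq0$ satisfies

$$|\Lambda^\top\Phi^\top v|_{\bar P}\le c\,|v|_{\bar P}\qquad\forall v. \tag{17}$$

The matrix $\sum_j\alpha_je_je_j^\top$ has trace $\sum_j\alpha_j$. So some unit vector $w\in\mathbb R^m$ satisfies $\sum_j\alpha_j(e_j^\top w)^2\le\frac1m\sum_j\alpha_j$. Consider the two models $\Phi_\pm$ with $\Delta_A=0$ and $\Delta_B=\pm b\,Bww^\top$. For both,

$$\sum_j\alpha_j\,\Delta\bar H_j\Delta^\top\preceq(b/b_1)^2\,\epsilon\,\Big(\sum_j\alpha_j\Big)I .$$

Since $b<b_1$, (15) shows that both models satisfy the hypothesis of (17) once $N$ exceeds a threshold independent of $w$ and $\alpha$.

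Finally, take $v=Bw$. The vectors $f_\pm=\Lambda^\top\Phi_\pm^\top v=v+(1\pm b)K^\top w$ satisfy

$$(1+b)f_--(1-b)f_+=2b\,v .$$

By (17) and the triangle inequality, $2b|v|_{\bar P}\le2c|v|_{\bar P}$. This contradicts $b>c$. ∎
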